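# Worst-case robustness in deep learning: The critical depth is the cube root of the width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case robustness of ReLU networks of width $m$ and depth $L$, at and near Gaussian initialization. Zhu et al. (2022) bound the average robustness of such networks by an expression containing $e^{-m/L^3}$. They conclude that width helps once $m\gg L^3$, and that depth hurts under He and NTK initialization. We prove that for worst-case perturbations the scale $m/L^3$ is exact, and that both conclusions are reversed. For $m\gtrsim L^2\log L$, the normalized output varies by $O(\sqrt{m/L^3})$ over the whole input space, in any input dimension $d$. A single gradient step attains this order when $d\ge m/L$. In that case, for $m\gtrsim L^3$, a data point has no adversarial example with probability $\exp(-\Theta(m/L^3))$. For every $d\ge m^{2/3}$, adversarial examples disappear at depth $\Theta(m^{1/3})$. The bounds lose no logarithmic factors.

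## 1 Introduction

A small, well-chosen change of the input can flip the prediction of a neural network, even before training (Daniely and Schacham, 2020). How this weakness depends on the architecture is a basic question about robustness.

Zhu et al. (2022) approach it through the linearized average $\mathscr P(f,\epsilon)=\mathbb E|\nabla f(x)^\top(x-\hat x)|$, where $\hat x$ is uniform in the ball of radius $\epsilon$ around $x$. For one output and NTK initialization, their Theorem 1 reads

$$\mathscr P(f,\epsilon)/\epsilon\lesssim\sqrt{L^3m}\,e^{-m/L^3}+1. \tag{1}$$

From it they infer a phase transition at $m\asymp L^3$, beyond which width is beneficial.

Since (1) is only an upper bound on an average, two questions remain. Does anything happen to the network at $m\asymp L^3$, or is the cube an artifact of the proof? And can the conclusions be strengthened to adversarial perturbations? We answer both for the label-based notion of perturbation stability of Wu et al. (2021), which inspired $\mathscr P$.

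**Definition 1** (*label stability*). For a network $f(\cdot\,;W)$ with random weights, an independent data point $x\sim\mathcal D_X$ and a radius $\epsilon\in(0,\infty]$, let

$$\mathscr S(\epsilon)=\mathbb P_{x,W}\big[f(\hat x)f(x)\ge0\ \text{ for all }\hat x\in\mathbb B(\epsilon,x)\big].$$

A larger value means better robustness.

**Table 1:** Label stability for $d\ge m/L$ and $\epsilon\ge\sqrt{m/(dL^3)}$, under any Gaussian initialization.

| Regime | Our result |
|---|---|
| $m\gtrsim L^3$ | $\mathscr S=\exp(-\Theta(m/L^3))$ |
| $L^2\log L\lesssim m\lesssim L^3$ | $1-\mathscr S\asymp\sqrt{m/L^3}$ |
| $m\lesssim L^2\log L$ | $\mathscr S\to1$ as $m\to\infty$ |

Our contributions are as follows.

- **Upper bound.** The normalized last-layer features of all inputs form a set of diameter $O(1/L)$ and Gaussian width $O(\sqrt{m/L^3})$. This holds for every $d$, and simultaneously for all weights near initialization.
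- **Lower bound.** One gradient step on the input attains this order. Hence the benefit of width in (1) does not extend to worst-case perturbations.
- **Phase transition.** Label stability is governed by $m/L^3$, as in Table 1. The exponent 3 can be neither raised nor lowered.

The main technical step is a one-layer contraction inequality for a weighted Wills functional. It captures two effects together: ReLU shrinks angles to $1/L$, and the random matrices reduce the effective dimension to $m/L$.

**Notations:** $c,C$ are positive absolute constants that may change between lines, and $\lesssim,\asymp$ hide such constants. $\mathbb B(\epsilon,x)$ is the Euclidean ball of radius $\epsilon$ around $x$. The Gaussian width of a set $A$ is $w(A)=\mathbb E\sup_{a\in A}g\cdot a$, with $g$ standard Gaussian. We write $Q(t)=\mathbb P(|Z|\ge t)$ for $Z\sim\mathcal N(0,1)$.

## 2 Related work

**Adversarial examples in random networks.** Daniely and Schacham (2020) and Bubeck et al. (2021) find adversarial examples in networks with decreasing widths and in two-layer networks, respectively. Bartlett et al. (2021) and Montanari and Wu (2023) treat fixed depth. Daniely and Mehalel (2026) treat convolutional networks, and Geuchen et al. (2023) estimate Lipschitz constants.

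The closest result to ours is Theorem 3.1 of Bartlett et al. (2021): a very wide network whose depth is polynomial in $d$ is essentially constant. They leave open how sensitivity decreases with depth between the two extremes.

**Signal propagation at large depth.** At infinite width, the angle between two fixed inputs decays as $1/L$ (Hayou et al., 2019). Buchanan et al. (2021) give finite-width estimates over low-dimensional data. The preprint arXiv:2612.30696 shows, for a fixed antipodal pair, that radial fluctuations hide this scale in unnormalized distances when $\sqrt m\ll L\ll m$. Giryes et al. (2016) use Gaussian width to control the action of a random layer on a set.

Jelassi et al. (2023) and Chizat and Netrapalli (2024) show that an infinitesimal gradient step on the weights moves the features in a direction whose cosine with the backward pass is of order $L^{-1/2}$. The same mechanism appears in our lower bound.

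**Gaussian comparison.** We use the min–max inequality of Gordon (1985) inside an exponential moment, an idea due to Stojnic (2013). Our potential is a weighted form of the Wills functional (Vitale, 1996). Its monotonicity under contractions is a variant of a theorem of Mourtada (2023). The lower bound uses Gaussian conditioning, as do Montanari and Wu (2023).

## 3 Problem setting

**Assumption 1.** The data satisfy $\|x\|_2=1$.

**Remark:** Nothing else is required of $\mathcal D_X$.

### 3.1 Network

We use the architecture of Zhu et al. (2022) with one output and $L\ge2$:

$$h_0(x)=x,\qquad h_l(x)=\phi(W_lh_{l-1}(x))\quad(1\le l\le L-1),\qquad f(x)=W_Lh_{L-1}(x).$$

Here $\phi(t)=\max(t,0)$, $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices are $m\times m$.

**Initialization:** The entries of $W_l$ are independent $\mathcal N(0,\beta_l^2)$, with arbitrary $\beta_l>0$. This includes LeCun, He and NTK initialization.

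**Trained networks:** As in Allen-Zhu et al. (2019) and Zhu et al. (2022), we describe trained weights by their distance from initialization:

$$\mathcal N_\omega=\{W':\ \|W_l'-W_l\|_2\le\omega\beta_l\sqrt m\ \text{ for }2\le l\le L\}.$$

The first layer is unrestricted. The set of reachable feature directions is

$$T_\omega=\Big\{\frac{h_{L-1}(x;W')}{\|h_{L-1}(x;W')\|}:\ x\in\mathbb R^d,\ W'\in\mathcal N_\omega,\ h_{L-1}(x;W')\ne0\Big\}.$$

### 3.2 Discussion of the robustness metrics

Wherever $h_{L-1}(x)\neq0$, define the normalized output

$$\bar f(x)=\frac{f(x)}{\beta_L\|h_{L-1}(x)\|}.$$

It has the sign of $f(x)$ and is standard Gaussian at initialization. Neither its law nor $\mathscr S$ depends on the $\beta_l$. In contrast, $\mathscr P$ scales with the output, which accounts for its exponential decay with depth under LeCun initialization.

At initialization, the fluctuations of the Jacobian at a fixed input are governed by $L/m$ (Hanin and Nica, 2020). The cubic scale appears when one optimizes over perturbations of finite size.

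## 4 Main results

Section 4.1 bounds the variation of the network over all inputs, and Section 4.2 gives a matching attack. Section 4.3 combines them to determine the label stability.

### 4.1 Upper bound over all inputs and all nearby weights

The proof of the following theorem is in Appendix A.

**Theorem 1.** Let $2\le K\le L$, $m\ge CK^2\log K$ and $0\le\omega\le cK^{-5/2}$. For every $d$, with probability at least $1-e^{-cm/K^2}$,

$$\operatorname{diam}(T_\omega)\le\frac CK,\qquad w(T_\omega)\le C\sqrt{\frac m{K^3}}, \tag{2}$$

and

$$\sup_{W'\in\mathcal N_\omega}\ \sup_{x,\hat x}\ |\bar f(\hat x;W')-\bar f(x;W')|\le C\sqrt{\frac m{K^3}}. \tag{3}$$

The inner supremum runs over all inputs at which $\bar f$ is defined.

**Remark:** The main case is $K=L$. Smaller values of $K$ cover deeper networks and larger weight changes. The theorem applies to every training algorithm whose output lies in $\mathcal N_\omega$.

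### 4.2 Lower bound by one gradient step

The proof of the next theorem is in Appendix B.

**Theorem 2.** Let $d_*=\min(d,m/L)$, and suppose $d_*\ge CL\log L$. Fix a unit vector $x$ and a step size $0<\rho\le c\sqrt{d_*/d}\,/L$. With probability at least $1-e^{-cd_*/L}$ over the initialization, the direction $v=\nabla\bar f(x)/\|\nabla\bar f(x)\|$ is well defined and

$$\bar f(x+\rho v)-\bar f(x)\ge\frac{\rho\sqrt d}8,\qquad \bar f(x-\rho v)-\bar f(x)\le-\frac{\rho\sqrt d}8 .$$

**Remark:** For $d\ge m/L$, the largest allowed step changes $\bar f$ by at least $c\sqrt{m/L^3}$. Hence (3) with $K=L$ is sharp. Up to a constant, one gradient step is then as effective as any perturbation of any size.

### 4.3 Phase transition of the label stability

The next two statements are proved in Appendix C.

**Theorem 3.** Under Assumption 1, let $m\ge CL^2\log L$, $d\ge m/L$ and $\sqrt{m/(dL^3)}\le\epsilon\le\infty$. Then

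$$Q\Big(C\sqrt{m/L^3}\Big)\ \le\ \mathscr S(\epsilon)\ \le\ Q\Big(c\sqrt{m/L^3}\Big).$$

The left inequality holds for all $d$ and $\epsilon$.

**Corollary 1** (*critical depth*). Let $m\to\infty$, with $L,d,\omega,\epsilon$ depending on $m$.

1. Suppose $L^3/m\to\infty$ and $\omega=o(m^{-5/6})$. For any $d$, with probability tending to one, no network in $\mathcal N_\omega$ takes both a positive and a negative value on $\mathbb R^d$.
2. Suppose $L^3/m\to0$, $d\ge m^{2/3}$ and $\epsilon\sqrt d\to\infty$. Then $\mathscr S(\epsilon)\to0$.

**Remark:** The stability in part 1 comes from a loss of expressivity. On the narrow side of the transition, training must leave $\mathcal N_\omega$ before it can fit two different labels.

**Comparison with previous work:** The bound (1) identifies the scale at which worst-case robustness changes. However, its factor $\sqrt{L^3m}$ is replaced by $\sqrt{m/L^3}$, and $e^{-\Theta(m/L^3)}$ becomes the probability of being robust. This is consistent with (1), which concerns a different metric.

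Theorem 3 also answers the question of Bartlett et al. (2021) in the regime $d\ge m/L$. For example, when $d=m$ the critical depth is $d^{1/3}$.

## 5 Conclusions

We determined, up to constants, how the worst-case sensitivity of a random ReLU network with high-dimensional inputs depends on width and depth. It is a function of $m/L^3$, the ratio that appears in the bound of Zhu et al. (2022). Width increases this sensitivity, depth decreases it, and the initialization variances have no effect.

## Appendix introduction

Appendices A, B and C prove the results of Sections 4.1, 4.2 and 4.3. Appendix D discusses limitations.

By homogeneity we take all $\beta_l=1$, and write $G_l=W_l$ and $a=W_L^\top$. We use the following standard facts (see Boucheron et al., 2013, for the first three).

- **Gaussian concentration.** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\ell^2/2}$ for all real $s$.
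- **Sudakov–Fernique.** A 1-Lipschitz map does not increase Gaussian width.
- **Bernstein.** If $X_1,\dots,X_m$ are i.i.d. and $\mathbb E|X_1|^k\le k!\,\nu B^k$ for all $k\ge2$, then $\mathbb P(|\sum_i(X_i-\mathbb EX_i)|\ge s)\le2\exp(-c\min\{s^2/(m\nu B^2),s/B\})$.
- **Arc-cosine formula** (Cho and Saul, 2009). Standard jointly Gaussian $X,Y$ with correlation $\cos\alpha$, $\alpha\in[0,\pi]$, satisfy $\mathbb E\phi(X)\phi(Y)=(\sin\alpha+(\pi-\alpha)\cos\alpha)/(2\pi)$.

## A Proof of the upper bound

Lemmas 1–3 prepare the one-layer contraction in Lemma 4. Lemma 5 shows that its hypothesis holds after a constant number of layers.

### A.1 Relevant lemmas

**Lemma 1.** Let $(u_i)$ be a bounded family in $\mathbb R^n$, and let each $\Psi_i:\mathbb R^m\to\mathbb R$ be $t$-Lipschitz. Let $G\in\mathbb R^{m\times n}$, $\xi\in\mathbb R^m$ and $g'\in\mathbb R^n$ be independent standard Gaussians. Then

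$$\mathbb E\sup_i\Psi_i(Gu_i)\le\mathbb E\sup_i\Psi_i(\|u_i\|\xi)+t\,w(\{u_i\}), \tag{4}$$

$$\mathbb E\exp\sup_i\Psi_i(Gu_i)\le\mathbb E\exp\sup_i\Big[\Psi_i(\|u_i\|\xi)+t\,g'\!\cdot u_i-\tfrac12t^2\|u_i\|^2\Big]. \tag{5}$$

*Proof.* We use the following case of Gordon (1985, Theorem 1.1). Let $X,Y$ be finite centered Gaussian arrays with $\mathbb EX_{jk}X_{j'k'}\ge\mathbb EY_{jk}Y_{j'k'}$ for all indices, with equality when $j=j'$. Then, for any reals $c_{jk}$, the variable $\max_j\min_k(X_{jk}+c_{jk})$ is stochastically dominated by $\max_j\min_k(Y_{jk}+c_{jk})$.

The Lipschitz property gives
$$\Psi_i(y_0)=\sup_y\min_{\|v\|=t}[\Psi_i(y)+v\cdot(y_0-y)].$$
Take $j=(i,y)$ and $k=v$. With an independent $\gamma\sim\mathcal N(0,1)$, set

$$X=v^\top Gu_i+t\gamma\|u_i\|,\qquad Y=\|u_i\|\,v\cdot\xi+t\,g'\!\cdot u_i .$$

The difference of covariances is $(t^2-v\cdot v')(\|u_i\|\|u_{i'}\|-u_i\cdot u_{i'})$. It is nonnegative and vanishes for $i=i'$. Pass to the limit along finite sets, first in $v$ and then in $(i,y)$. For any offsets $c_i$ we obtain the stochastic domination

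$$\sup_i[\Psi_i(Gu_i)+t\gamma\|u_i\|+c_i]\ \preceq\ \sup_i[\Psi_i(\|u_i\|\xi)+t\,g'\!\cdot u_i+c_i].$$

For (4), take $c_i=0$ and expectations. For (5), take $c_i=-t^2\|u_i\|^2/2$ and exponential moments. In both cases, moving $\mathbb E_\gamma$ inside the supremum only decreases the left side. ∎

Our potential is

$$\Phi(A)=\log\mathbb E\exp\sup_{p\in A}\big(g\cdot p-\tfrac7{16}\|p\|^2\big).$$

With $1/2$ in place of $7/16$, this is the logarithm of the Wills functional. The smaller coefficient lets $\Phi$ control the radius of $A$ as well.

**Lemma 2.** Let $A$ be a bounded set containing $0$.

1. If $\Phi(A)\le r^2/16$, then $\sup_{p\in A}\|p\|\le r$ and $w(A)\le r^2/2$.
2. If $\Gamma$ is 1-Lipschitz on $A$ and $\Gamma(0)=0$, then $\Phi(\Gamma(A))\le\Phi(A)$.

*Proof.* We have $\Phi(A)\ge\Phi(\{p\})=\|p\|^2/16$ for $p\in A$. Jensen's inequality then gives $w(A)\le\Phi(A)+7r^2/16$, which proves part 1.

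For part 2, we may assume $A=\{p_i\}$ is finite. Put $p_i'=\Gamma(p_i)$ and

$$X_i(s)=\sqrt s\,g\cdot p_i+\sqrt{1-s}\,g'\!\cdot p_i'-\tfrac s2\|p_i\|^2-\tfrac{1-s}2\|p_i'\|^2+\tfrac1{16}\|p_i\|^2 .$$

For $k\ge1$, the function $H(x)=(\sum_ie^{kx_i})^{1/k}$ satisfies $\sum_j\partial_{ij}H=\partial_iH$, and $\partial_{ij}H\le0$ for $i\ne j$. Gaussian integration by parts gives

$$\frac{d}{ds}\mathbb EH(X(s))=-\frac14\sum_{i\ne j}\big(\|p_i-p_j\|^2-\|p_i'-p_j'\|^2\big)\,\mathbb E\,\partial_{ij}H\ \ge0 .$$

Compare $s=0$ with $s=1$, let $k\to\infty$, and use $\|p_i'\|\le\|p_i\|$. ∎

**Lemma 3** (*one neuron*). There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\Lambda,\sigma>0$ and $\theta\ge0$ satisfy $\max(\sigma,\Lambda^{-1},\Lambda^2\theta)\le3\kappa$. For independent $z,\xi,g\sim\mathcal N(0,1)$, put $\delta(s)=\Lambda(\phi(z+\theta\xi+s)-\phi(z))$ and

$$J=\mathbb E\exp\sup_{s\in\mathbb R}\Big[g\delta(s)-\frac7{16}\delta(s)^2-\frac{\Lambda^2s^2}{2\sigma}\Big].$$

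Then

$$\log J\le\frac\sigma4-\frac{\sigma^2}{64}+\frac{\Lambda^2\theta^2}{32}\Big(1-\frac\theta{10}\Big).$$

*Proof.* Write $q=\Lambda\theta$, $y=z+\theta\xi$, $\delta_0=\delta(0)$ and $r=\delta(s)-\delta_0$. Then $|\delta_0|\le q|\xi|$ and $|r|\le\Lambda|s|$. The numbers $\sigma,q,\theta$ are small when $\kappa$ is small.

Conditionally on $(z,\xi)$, the change of variables $g\mapsto g+\delta_0$ gives

$$J=\mathbb E\exp\Big(\frac{\delta_0^2}{16}+\sup_s\Big[\tilde gr-\frac7{16}r^2-\frac{\Lambda^2s^2}{2\sigma}\Big]\Big),\qquad\tilde g=g+\frac{\delta_0}8 .$$

The supremum is at most $\tilde\sigma\tilde g^2/2$, where $\tilde\sigma=\sigma/(1+7\sigma/8)$. It equals zero when $\Lambda y\le-\sigma|\tilde g|$. Indeed, in that case $r\ne0$ forces $r>0$ and $\Lambda s=r+\Lambda|y|$, so $\Lambda^2s^2/(2\sigma)\ge r|\tilde g|$. Therefore

$$J\le\mathbb Ee^{\delta_0^2/16}+\mathbb E\Big[e^{\delta_0^2/16}\big(e^{\tilde\sigma\tilde g^2/2}-1\big)\big(1\{y>0\}+1\{-\sigma|\tilde g|<\Lambda y\le0\}\big)\Big].$$

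We bound the three contributions in turn.

The arc-cosine formula gives
$$\mathbb E\delta_0^2=\Lambda^2\Big(\frac{\theta^2}2-\frac{\theta-\arctan\theta}\pi\Big)\le\frac{q^2}2\Big(1-\frac\theta5\Big).$$
So the first contribution is at most $1+\frac{q^2}{32}(1-\theta/5)+Cq^4$.

On $\{y>0\}$, which has probability $1/2$, integrate over $g$ using

$$\mathbb E_ge^{\tilde\sigma\tilde g^2/2}=(1-\tilde\sigma)^{-1/2}\exp\frac{\tilde\sigma\delta_0^2}{128(1-\tilde\sigma)} .$$

The second contribution is thus at most

$$\tfrac12\big[(1-\tilde\sigma)^{-1/2}-1\big]+C\sigma q^2\le\frac\sigma4-\frac{\sigma^2}{32}+C\sigma^3+C\sigma q^2 .$$

For the third, use $|\tilde g|\le|g|+|\xi|$. Given $(g,\xi)$, the event confines $z$ to an interval of length $\sigma(|g|+|\xi|)/\Lambda$. The integrand is at most $e^{q^2\xi^2/16}(e^{\sigma(|g|+|\xi|)^2/2}-1)$. So this contribution is at most $C\sigma^2/\Lambda$.

Finally, $C\sigma q^2\le\sigma^2/128+C'q^4$ and $q^4\le3\kappa q^2\theta$. For small $\kappa$, the claim follows from $\log J\le J-1$. ∎

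Fix this $\kappa$. For a cone $\mathcal K\subset\mathbb R^m$, not necessarily convex, and a standard Gaussian $m\times m$ matrix $G$, define

$$F_G(\mathcal K)=\{\phi(Gp+\Delta):\ p\in\mathcal K,\ \|\Delta\|\le\omega\sqrt m\,\|p\|\}.$$

Call $\mathcal K$ **$R$-thin** if there are a unit vector $e$ and a set $U\subset e^\perp$ containing $0$ such that

$$\mathcal K\subset\{s(e+u):s\ge0,\ u\in U\},\qquad\Phi(\lambda U)\le\frac{\kappa mR}{16},\qquad\lambda=\sqrt{\frac{\kappa m}R}.$$

By Lemma 2, this implies

$$\sup_{u\in U}\|u\|\le R,\qquad w(U)\le\tfrac12\sqrt{mR^3}. \tag{6}$$

**Lemma 4** (*one layer*). There are absolute constants $b,R_0\in(0,1)$ with the following property. Let $R\le R_0$ and $\eta=bR$, and suppose $m\eta^2\ge\log(1/\eta)$ and $\omega\le\eta^{5/2}$. If $\mathcal K$ is $R$-thin, then $F_G(\mathcal K)$ is $(1-\eta)R$-thin with probability at least $1-Ce^{-cm\eta^2}$.

*Proof.* We choose $b$ at the end, and take $R_0$ small in terms of $b$ and $\kappa$. The constants $C$ do not depend on $b$. Set

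$$\tau=\eta^{5/2},\qquad\lambda'=\frac\lambda{\sqrt{1-\eta}},\qquad t=(1-2\eta)\lambda,\qquad\Lambda=(1+6\eta)\lambda\sqrt{2/m}.$$

Note that $t\tau\sqrt m\le m\eta^2$, $\lambda^2\eta^3\le m\eta^2$ and $1/\tau\le e^{3m\eta^2}$.

*Step 1: removing the normalization.* Let $z=Ge$ and $e'=\phi(z)/\|\phi(z)\|$. The restriction of $G$ to $e^\perp$ is independent of $z$. Let $\mathcal E$ be the event

$$\|G\|_2\le3\sqrt m,\qquad\|\phi(z)\|\ge(1-\eta)\sqrt{m/2},\qquad\inf_{u\in U}e'\!\cdot Gu\ge-\eta\sqrt m .$$

By (6), $w(U)\le\eta\sqrt m/2$. Gaussian concentration therefore gives $\mathbb P(\mathcal E^c)\le Ce^{-cm\eta^2}$.

Put $Y=\{Gu+\Delta:u\in U,\ \|\Delta\|\le2\tau\sqrt m\}$. On $\mathcal E$, every $y\in Y$ has $\|y\|\le4R\sqrt m$. Since $e'$ has nonnegative entries, $e'\!\cdot\phi(z+y)\ge\|\phi(z)\|+e'\!\cdot y$. So $\phi(z+y)$ lies in the convex set

$$\{p:\ e'\!\cdot p\ge(1-4\eta)\sqrt{m/2},\ \ \|p-\phi(z)\|\le4R\sqrt m\}.$$

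On this set the map $\Pi(p)=p/(e'\!\cdot p)-e'$ satisfies $\|\Pi(p)\|\le6R$. Its derivative has norm at most $\sqrt{1+\|\Pi(p)\|^2}/(e'\!\cdot p)\le\Lambda/\lambda'$.

Let $U'=\{\Pi(\phi(z+y)):y\in Y\}$. Then $0\in U'\subset e'^\perp$, and $F_G(\mathcal K)$ lies in the cone over $e'+U'$. Define

$$\delta(y)=\Lambda(\phi(z+y)-\phi(z)),\qquad\psi(y)=g\cdot\delta(y)-\tfrac7{16}\|\delta(y)\|^2 .$$

Part 2 of Lemma 2 gives $e^{\Phi(\lambda'U')}\le\mathbb E_g\exp\sup_{y\in Y}\psi(y)$ on $\mathcal E$.

*Step 2: comparison.* The function

$$\Psi(y_0)=\sup_{\|y\|\le4R\sqrt m}\big[\psi(y)-t\|y-y_0\|\big]$$

is $t$-Lipschitz and depends only on $(z,g)$. On $\mathcal E$ we have $\psi(Gu+\Delta)\le\Psi(Gu)+2m\eta^2$ for every $Gu+\Delta\in Y$.

Split $U$ into at most $1/\tau$ shells $U_\theta=\{u\in U:\theta\le\|u\|<\theta+\tau\}$, with $\theta\in\tau\mathbb Z\cap[0,R]$. Apply (5) to each nonempty shell, conditionally on $(z,g)$. This gives

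$$\mathbb E\big[1_{\mathcal E}\,e^{\Phi(\lambda'U')}\big]\le e^{2m\eta^2}\sum_\theta A_\theta B_\theta, \tag{7}$$

where

$$A_\theta=\mathbb E\exp\sup_{u\in U_\theta}\big[t\,g'\!\cdot u-\tfrac12t^2\|u\|^2\big],\qquad B_\theta=\mathbb E\exp\sup_{\theta\le\theta'\le\theta+\tau}\Psi(\theta'\xi).$$

*Step 3: the factor $A_\theta$.* The expression in brackets equals

$$(1-2\eta)\big[\lambda g'\!\cdot u-\tfrac7{16}\lambda^2\|u\|^2\big]-(1-2\eta)\big(\tfrac1{16}-\eta\big)\lambda^2\|u\|^2 .$$

Jensen's inequality for the concave power $1-2\eta$ yields

$$\log A_\theta\le(1-2\eta)\Phi(\lambda U)-\big(\tfrac1{16}-2\eta\big)\lambda^2\theta^2. \tag{8}$$

*Step 4: the factor $B_\theta$.* We always have $\Psi\le4\Lambda R\sqrt m\,\|g\|\le C\sqrt{Rm}\,\|g\|$. Hence the event $\|\xi\|>2\sqrt m$ contributes at most $e^{-m/2+Cm\sqrt R}\le1$.

Suppose $\|\xi\|\le2\sqrt m$. Given $y$ with $\|y\|\le4R\sqrt m$, let $r$ be the smallest multiple of $\tau\sqrt m$ that exceeds $\|y-\theta\xi\|$. Then $r\le7R\sqrt m$, so $r$ takes at most $1/\tau$ values. Moreover,

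$$\|y-\theta'\xi\|\ge r-3\tau\sqrt m\ge\frac r2+\frac{\|y-\theta\xi\|^2}{2r}-3\tau\sqrt m .$$

For fixed $r$, drop the constraint on $y$. The supremum then splits over the independent coordinates, and

$$B_\theta\le1+e^{3m\eta^2}\sum_re^{-tr/2}J^m .$$

Here $J$ is the quantity in Lemma 3 with $\sigma=\Lambda^2r/t$. That lemma applies because $\sigma\le C\sqrt R$, $\Lambda^{-1}\le\sqrt{R/\kappa}$ and $\Lambda^2\theta\le3\kappa$. Also

$$\frac{tr}2=\frac{\sigma t^2}{2\Lambda^2}\ge\frac{m\sigma}4(1-16\eta),\qquad4\eta\sigma-\frac{\sigma^2}{64}\le256\eta^2 .$$

It follows that

$$\log B_\theta\le Cm\eta^2+\frac{\lambda^2\theta^2}{16}\Big(1+13\eta-\frac\theta{10}\Big). \tag{9}$$

*Step 5: conclusion.* When we add (8) and (9), the terms $\lambda^2\theta^2/16$ cancel. The remaining terms in $\theta$ are at most

$$\lambda^2\big(3\eta\theta^2-\theta^3/160\big)\le C\lambda^2\eta^3\le Cm\eta^2 .$$

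By (7) and Markov's inequality, on $\mathcal E$ and outside an event of probability $e^{-m\eta^2}$,

$$\Phi(\lambda'U')\le(1-2\eta)\frac{\kappa mR}{16}+C_1m\eta^2,$$

where $C_1\ge1$ is absolute. Choose $b=\kappa/(16C_1)$. The right side then equals $\kappa m(1-\eta)R/16$. ∎

**Lemma 5** (*the first layers*). There are absolute constants $l_0$ and $\omega_0>0$ such that, for $\omega\le\omega_0$, the image of $\mathbb R^m$ under $l_0$ independent maps $F_G$ is $R_0$-thin with probability at least $1-Ce^{-cm}$.

*Proof.* We may assume that $m$ is large. Let $T$ and $T'$ be the sets of unit vectors in the current cone and in its image. If either is empty, all later cones are trivially thin. Fix a small constant $s_0>0$, to be chosen in Step 2.

For independent standard Gaussian vectors $\xi,g$, put $k_\alpha=\xi\cos\alpha+g\sin\alpha$. The coordinate averages below have summands that are continuous in $\alpha$ and dominated by $C(\xi_i^2+g_i^2)$. They therefore obey the law of large numbers in $L^1$, uniformly in $\alpha$.

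*Step 1: reducing the Gaussian width.* For $s\in[s_0,1]$, let

$$E_s=\{y:\ \phi(y)\ne0,\ \ g\cdot\phi(y)\ge s\sqrt m\,\|\phi(y)\|\}.$$

Take $y\in E_s$, and set $p=\phi(y)/\|\phi(y)\|$ and $I=\{i:y_i>0\}$. On $I$ the vector $y$ is a multiple of $p$, and off $I$ it is nonpositive. Hence

$$\|\xi-y\|^2\ge\|\phi(\xi)\|^2+\sum_{i\in I}\phi(-\xi_i)^2-(\xi\cdot p)^2 .$$

Let $\alpha$ be the polar angle of $(\xi\cdot p,\,g\cdot p)$. Then $k_\alpha\cdot p>0$, and

$$(\xi\cdot p)^2+(g\cdot p)^2=(k_\alpha\cdot p)^2\le\sum_{i\in I}\phi(k_{\alpha,i})^2 .$$

Combining these inequalities,

$$\|\xi-y\|^2\ge s^2m+\|\phi(\xi)\|^2-\|\phi(k_\alpha)\|^2+\sum_i\min\{\phi(-\xi_i),\phi(k_{\alpha,i})\}^2 .$$

If $\|k_\alpha\|\le2\sqrt m$, then $\sin\alpha\ge s_0/2$. On this compact set of angles, the mean of each term in the last sum is at least some $\mu\in(0,1/2]$. So, with probability tending to one,
$$\operatorname{dist}(\xi,E_s)^2\ge(s^2+\mu/2)m\qquad\text{for all }s\in[s_0,1].$$

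Put $\iota=\min(\mu/50,s_0)$, so that $\sqrt{s^2+\mu/2}\ge s+5\iota$, and take $\omega_0=\iota$. For large $m$, a set of $g$ of probability at least $3/4$ satisfies $\mathbb E_\xi\operatorname{dist}(\xi,E_s)\ge(s+4\iota)\sqrt m$.

Suppose $w(T)\le(s+2\iota)\sqrt m$, and fix such a $g$. Apply (4) to $-\operatorname{dist}(\cdot,E_s)$ and use concentration. Except with probability $e^{-\iota^2m/2}$, we get $\inf_{p\in T}\operatorname{dist}(Gp,E_s)>\iota\sqrt m$. Hence $\sup_{p\in T'}g\cdot p\le s\sqrt m$. The last bound is immediate if $E_s$ is empty.

By Fubini and Markov, except with probability $4e^{-\iota^2m/2}$ over $G$, this bound holds for a set of $g$ of probability at least $1/2$. The supremum has variance at most one, so
$$w(T')\le s\sqrt m+2\le(s+\iota)\sqrt m.$$
Starting from $w(T)\le\sqrt m$, we reach $w(T)\le3s_0\sqrt m$ within $\lceil1/\iota\rceil$ layers. Each further layer preserves this bound with probability $1-Ce^{-cm}$.

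*Step 2: reducing the radius.* Suppose $w(T)\le3s_0\sqrt m$. Fix $p_0\in T$ and put $z=Gp_0$. A point $p\in T$ at angle $\alpha$ from $p_0$ has $Gp=z\cos\alpha+Gu$, with $u\perp p_0$ and $\|u\|=\sin\alpha$. By the arc-cosine formula, $\mathbb E\|\phi(Gp)-\phi(z)\|^2=\frac m2\ell(\alpha)^2$, where

$$\ell(\alpha)^2=2-2\cos\alpha-\tfrac2\pi(\sin\alpha-\alpha\cos\alpha).$$

The function $\ell$ is increasing, and $\ell(\alpha)<\|p-p_0\|$ for $\alpha\in(0,\pi]$. Consider

$$\sup_{p\in T}\big[\|\phi(Gp)-\phi(z)\|-\sqrt{m/2}\,\ell(\alpha)\big]\qquad\text{and}\qquad\sup_{p\in T}\big[\sqrt{m/2}-\|\phi(Gp)\|\big].$$

By (4), applied conditionally on $z$, and the uniform law of large numbers, both have mean at most $3s_0\sqrt m+o(\sqrt m)$. Both are 2-Lipschitz in $G$, so both are at most $4s_0\sqrt m$ with probability $1-Ce^{-cm}$.

Add the perturbation $\Delta$ and normalize. Every normalized image of $p$ then lies within $\ell(\alpha)+Cs_0$ of $\phi(z)/\|\phi(z)\|$, with $C$ independent of $s_0$. We take the latter vector as the next $p_0$.

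Given $r_0>0$, compactness lets us choose $s_0$ so that the bound on the radius around $p_0$ drops by a fixed amount per layer until it is at most $r_0$. At that point the cone lies over $p_0+U$, where $U\subset p_0^\perp$ has radius at most $2r_0$. With $\lambda=\sqrt{\kappa m/R_0}$,

$$\Phi(\lambda U)\le\log\mathbb Ee^{2\lambda r_0\|g\|}\le2\lambda r_0\sqrt m+2\lambda^2r_0^2 .$$

This is at most $\kappa mR_0/16$ for a small absolute constant $r_0$. ∎

### A.2 Proof of Theorem 1

If $K\le2l_0+4$, then (2) is trivial for large $C$. Otherwise, consider the last $K-2$ hidden layers. Every feature vector of every network in $\mathcal N_\omega$ lies in the image of $\mathbb R^m$ under the corresponding maps $F_G$.

Apply Lemma 5 to the first $l_0$ of these layers, and Lemma 4 to the rest. The radii satisfy $R_{j+1}=R_j(1-bR_j)$, so

$$R_0^{-1}+bj\le R_j^{-1}\le R_0^{-1}+2bj .$$

Thus $\eta\ge c/K$ at every step, and the hypotheses on $m$ and $\omega$ imply those of Lemma 4. The total failure probability is at most $CKe^{-cm/K^2}$.

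After at least $K/2$ steps, the final cone is $R$-thin with $R\le C/K$. The map $u\mapsto(e+u)/\|e+u\|$ is 1-Lipschitz on $e^\perp$, so (6) gives (2).

Now condition on hidden weights satisfying (2). The variable $\sup_{p,p'\in T_\omega}a\cdot(p-p')$ has mean $2w(T_\omega)$ and is $(C/K)$-Lipschitz in $a$. It is therefore at most $C\sqrt{m/K^3}$, except with probability $e^{-cm/K}$. Perturbing the output layer adds at most $C\omega\sqrt m/K$. This proves (3).

Finally, $m\ge CK^2\log K$ absorbs the prefactor in the failure probability. ∎

## B Proof of the lower bound

Put $\eta=\eta_0/L$, where $\eta_0$ is a small absolute constant.

### B.1 Relevant lemma

**Lemma 6.** Let $z,g,\xi\in\mathbb R^m$ be independent standard Gaussians, and set

$$e=\frac{\phi(z)}{\|\phi(z)\|},\quad D=\operatorname{diag}(1\{z_i>0\}),\quad P=I-ee^\top,\quad b=Pg,\quad q=\frac{Db}{\|Db\|}.$$

Let $S_*>0$ satisfy $\bar\theta:=10S_*/\sqrt{d_*}\le\eta$. For fixed $|S|\le2S_*$ and $0\le\theta\le\bar\theta$, define

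$$y=Sq+\theta(I-qq^\top)\xi,\qquad N=e\cdot\phi(z+y),\qquad u'=P\phi(z+y)/N .$$

With probability at least $1-C\eta^{-1}e^{-c\eta_0^2d_*/L}$, we have $N>0$ and

$$|b\cdot u'-S|\le C\eta S_*,\qquad\|u'\|^2\le\theta^2+(0.08/L+C\eta)\,\bar\theta^2 .$$

The constants do not depend on $\eta_0$.

*Proof.* Since $m\eta^2\ge\eta_0^2d_*/L$, Bernstein's inequality and Gaussian tails give the following with the stated probability:

- $\|\phi(z)\|^2$, $\|Dg\|^2$ and $\|D\xi\|^2$ lie in $(1\pm\eta)m/2$;
- $\|g\|,\|\xi\|\le2\sqrt m$;
- $|e\cdot g|,\,|q\cdot\xi|\le\eta_0\sqrt{d_*/L}\le\min(\eta\sqrt m,\sqrt{d_*}/10)$;
- $\sum_i\xi_i^2\,1\{|z_i|\le\eta|\xi_i|\}\le C\eta m$.

It follows that $\|y\|\le3\bar\theta\sqrt m$. Both $N$ and $\|Db\|$ equal $(1+O(\eta))\sqrt{m/2}$.

*The norm.* The vector $q$ is supported on $\{i:z_i>0\}$, and $y_i=\theta\xi_i$ elsewhere. Therefore

$$N^2\|u'\|^2\le\|\phi(z+y)-\phi(z)\|^2\le S^2+\theta^2\|D\xi\|^2+C\eta m\theta^2 .$$

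Since $2S^2/m\le0.08\,\bar\theta^2/L$, the second claim follows.

*The inner product.* Let $r(y)=\phi(z+y)-\phi(z)-Dy$. Each $r_i$ is 1-Lipschitz in $y_i$, and $0\le r_i(y)\le|y_i|\,1\{|z_i|\le|y_i|\}$. We have

$$N\,b\cdot u'=\|Db\|\,S+g\cdot r(y)-(e\cdot g)(e\cdot r(y)).$$

It suffices to bound each of the last two terms by $C\eta S_*\sqrt m$.

For $z_i>0$ we have $z_ir_i(y)\le y_i^2$. Thus $0\le e\cdot r(y)\le C\bar\theta^2\sqrt m$. The last term is then at most $C\sqrt{d_*}\,\bar\theta^2\sqrt m\le C\eta S_*\sqrt m$ in absolute value.

For the other term, write $y=\alpha Db+\theta\xi$, where $\alpha=(S-\theta\,q\cdot\xi)/\|Db\|$. Then $|\alpha|\le5S_*/\sqrt m\le\bar\theta$. Round $\alpha$ to a point $\tilde\alpha$ of a fixed grid in $[-5S_*/\sqrt m,\,5S_*/\sqrt m]$ with mesh $\eta S_*/\sqrt m$, and put $\tilde y=\tilde\alpha Dg+\theta\xi$. Then $\|y-\tilde y\|\le C\eta S_*$, so

$$|g\cdot r(y)-g\cdot r(\tilde y)|\le C\eta S_*\sqrt m .$$

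For a fixed grid point, the variables $X_i=g_ir_i(\tilde y)$ are i.i.d. Let $V_i=|g_i|+|\xi_i|$. Then

$$|X_i|\le\bar\theta V_i^2\,1\{|z_i|\le\eta V_i\},\qquad|X_i-g_ir_i(\theta\xi)|\le|\tilde\alpha|\,g_i^2\,1\{|z_i|\le\eta V_i\}.$$

The first bound gives $\mathbb E|X_i|^k\le k!\,\eta\,(C\bar\theta)^k$ for $k\ge2$. Since $g_ir_i(\theta\xi)$ is centered, the second gives $|\mathbb EX_i|\le C\eta S_*/\sqrt m$.

By Bernstein's inequality, $|\sum_iX_i|\le C\eta S_*\sqrt m$ except with probability $2e^{-c\eta d_*}$. A union bound over the $O(1/\eta)$ grid points completes the proof. ∎

### B.2 Proof of Theorem 2

Define the forward pass by $e_0=x$, $z_l=G_le_{l-1}$ and $e_l=\phi(z_l)/\|\phi(z_l)\|$. Let $D_l=\operatorname{diag}(1\{z_{l,i}>0\})$ and $P_l=I-e_le_l^\top$. Define the backward pass by

$$b_{L-1}=P_{L-1}a,\qquad q_l=\frac{D_lb_l}{\|D_lb_l\|},\qquad b_{l-1}=P_{l-1}G_l^\top q_l .$$

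If a normalization is undefined, use an arbitrary unit vector. This does not occur on the events of Lemma 6.

For $u_0\perp x$, the feature $h_l(x+u_0)$ is a positive multiple of $e_l+u_l$, where

$$u_l=\frac{P_l\,\phi(z_l+G_lu_{l-1})}{e_l\cdot\phi(z_l+G_lu_{l-1})},$$

as long as the denominators are positive. Write $S_l=b_l\cdot u_l$ and $\theta_l=\|u_l\|$. Then

$$\bar f(x+u_0)=\frac{\bar f(x)+S_{L-1}}{\sqrt{1+\theta_{L-1}^2}}. \tag{10}$$

Linearizing at $u_0=0$ shows that $\nabla\bar f(x)$ is a positive multiple of $b_0$. We take $u_0=\rho b_0/\|b_0\|=\rho v$.

Reveal the randomness in three passes.

1. Going forward, the $z_l$ are independent standard Gaussians. Given them, each $G_l$ is still standard Gaussian on $e_{l-1}^\perp$.
2. Going backward, the $b_l$ are independent standard Gaussians on $e_l^\perp$. We may write $b_l=P_lg_l$, with $g_l$ standard Gaussian. The matrices $(I-q_lq_l^\top)G_lP_{l-1}$ remain unrevealed.
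3. Going forward again, $G_lu_{l-1}=S_{l-1}q_l+\theta_{l-1}(I-q_lq_l^\top)\xi_l$, with a fresh standard Gaussian $\xi_l$.

The triples $(z_l,g_l,\xi_l)$ are therefore i.i.d. and independent of $b_0$. The pair $(S_{l-1},\theta_{l-1})$ depends only on $b_0$ and the earlier triples. So Lemma 6 applies conditionally at each layer.

Except with probability $Ce^{-cd_*}$, we have $\sqrt d/2\le\|b_0\|\le2\sqrt d$ and $|\bar f(x)|\le\sqrt{d_*}$. Put $S_*=S_0=\rho\|b_0\|$. The condition $\rho\le(\eta_0/20)\sqrt{d_*/d}/L$ gives $\bar\theta\le\eta$. Also $\theta_0=\rho\le\bar\theta/5$.

For small $\eta_0$, induction with Lemma 6 gives, for all $l\le L-1$,

$$|S_l-S_*|\le C\eta_0S_*\le S_*/2,\qquad\theta_l^2\le(0.04+0.08+C\eta_0)\,\bar\theta^2\le\bar\theta^2 .$$

By (10),

$$\bar f(x+\rho v)-\bar f(x)\ge\frac{S_*}2-(\sqrt{d_*}+2S_*)\,\bar\theta^2\ge\frac{S_*}4\ge\frac{\rho\sqrt d}8 .$$

The symmetry $a\mapsto-a$ gives the second inequality of the theorem. The total failure probability is at most $CL^2e^{-cd_*/L}$, and the hypothesis $d_*\ge CL\log L$ absorbs the prefactor. ∎

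## C Proof of the phase transition

### C.1 Proof of Theorem 3

Write $\chi=\sqrt{m/L^3}$, and let $\varepsilon_0=e^{-c_0m/L^2}$ bound the failure probabilities in Theorems 1 and 2. If $m\ge C_0L^2\log L$ with $C_0$ large, then

$$\chi\ge L^{-1/2},\qquad\varepsilon_0\le L^{-c_0C_0/2}\,e^{-c_0\chi^2/2}. \tag{11}$$

*Upper bound.* Condition on $x$ and apply Theorem 2 with the largest allowed $\rho$, which is at most $\epsilon$. On its event, if $0<|\bar f(x)|<c_1\chi$, then $f$ has the opposite sign at one of the points $x\pm\rho v$. Hence $\mathscr S(\epsilon)\le Q(c_1\chi)+\varepsilon_0$.

Choose $c_2\le c_1/2$ with $4c_2^2\le c_0$. By (11), for large $C_0$,

$$Q(c_2\chi)-Q(c_1\chi)\ge\tfrac12c_2\chi\,e^{-2c_2^2\chi^2}\ge\varepsilon_0 .$$

Thus $\mathscr S(\epsilon)\le Q(c_2\chi)$.

*Lower bound.* Suppose first that $L$ is below a large absolute constant. All entries of $a$ are positive with probability $2^{-m}\ge Q(C\chi)$, and then $f\ge0$ everywhere.

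For larger $L$, condition on hidden weights satisfying (2) with $K=L$ and $\omega=0$. Then $\operatorname{diam}(T_0)\le1$. If $T_0$ is empty, then $f\equiv0$. Otherwise fix $p_0\in T_0$ and write $a=Zp_0+\tilde a$, with $\tilde a\perp p_0$.

The variable $M=\sup_{p\in T_0}|\tilde a\cdot p|$ is independent of $Z$, and $\mathbb EM\le2w(T_0)\le C\chi$. Since $p\cdot p_0\ge1/2$ on $T_0$, the network does not change sign when $|Z|\ge2M$. As $Q$ is convex on $[0,\infty)$, this event has probability $\mathbb EQ(2M)\ge Q(C\chi)$.

By (11), $1-\varepsilon_0\ge Q(\chi)$. Log-concavity of $Q$ and $Q(0)=1$ give $Q(s)Q(t)\ge Q(s+t)$. Therefore

$$\mathscr S(\epsilon)\ge(1-\varepsilon_0)\,Q(C\chi)\ge Q((C+1)\chi). \qquad ∎$$

### C.2 Proof of Corollary 1

For part 1, choose $K\le\min(L,m^{2/5})$ such that $K^3/m\to\infty$ and $\omega K^{5/2}\to0$. Theorem 1 then applies. Repeat the lower-bound argument above with $T_\omega$ in place of $T_0$.

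Perturbing the output layer changes $a\cdot p$ by at most $\omega\sqrt m$. So no network in $\mathcal N_\omega$ changes sign when $|Z|\ge2M+2\omega\sqrt m$. Both $\mathbb EM$ and $\omega\sqrt m$ tend to zero, which proves part 1.

For part 2, the hypotheses give $d_*/L^2\to\infty$. Apply Theorem 2 with $\rho=\min(\epsilon,\,c\sqrt{d_*/d}/L)$. Then $\rho\sqrt d\to\infty$, and

$$\mathscr S(\epsilon)\le Q(\rho\sqrt d/8)+e^{-cd_*/L}\to0 . \qquad ∎$$

## D Limitation and discussion

Our results concern bias-free networks with equal hidden widths and one output. The upper bound covers trained weights in $\mathcal N_\omega$, whereas the lower bound is proved at initialization.

The two bounds match when $d\ge m/L$, $m\gtrsim L^2\log L$ and $\epsilon\ge\sqrt{m/(dL^3)}$. We do not claim matching rates outside this range, nor that (1) is tight for the average metric $\mathscr P$. The constants are not optimized, and we report no experiments.
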